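# Merger-Proof Bargaining Between Risk-Averse Agents

Claude

*Autonomous unpublished manuscript*

**Problem definition**: Risk-averse agents who bargain over a joint project can first merge and negotiate as one party. Their endowments then diversify each other, which may strengthen their position. We ask which bargaining solutions make this unprofitable. **Methodology/results**: Agents have coherent acceptability functionals and positively valued endowments, and the project is worth at least the pooled endowments. If it is worth exactly that much, one axiom, that no pair gains by merging, forces the competitive equilibrium payoffs whenever these are unique. For general projects, the efficient solutions immune to both merging and splitting are exactly those that divide in proportion to endowments valued at a suitable common state price density. We also study efficient solutions that use no prices. For up to $n\ge3$ agents whose preferences may be any Average Value-at-Risk, stand-alone values suffice to deter mergers if and only if projects are worth at least $n/2$ times the pooled endowments. With the values of all coalitions, the required factor is of order at least $n^{1/2}$ and at most $n^{3/4}$. **Managerial implications**: Bargaining power should reflect what an endowment contributes to the pool. This correction changes only deterministic side payments, so project management and option contracts are unaffected.

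*Key words*: Stochastic bargaining games; coherent risk measures; merging and splitting; competitive equilibrium

---

## 1. Introduction

In this paper, we ask whether risk-averse partners in a project can improve their shares by changing who sits at the table. Gutjahr, Kovacevic, and Wozabal (2023), henceforth GKW, axiomatize a bargaining solution for agents with coherent acceptability functionals. It divides the value of the project in proportion to the values that the agents assign to their own random endowments. The decisive axiom, called strategy proofness, is meant to remove the benefits of splitting and merging. Formally, however, it only covers an agent who splits into identical copies.

Identical copies cannot insure each other, whereas different agents can. Example 1 below shows that, by merging, two agents can raise their joint share under the GKW solution from almost nothing to almost everything. This leads to two questions. Which solutions are immune to mergers? And what must such a solution know about the agents?

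Merging and splitting are well understood for deterministic claims. Immunity to both leads to proportional rules (O'Neill 1982, de Frutos 1999), and Ju et al. (2007) extend this theory to vector-valued claims. Immunity to merging alone is much weaker there and leaves a continuum of rules even under strong additional axioms (Schlegel 2026). For coalitional games, Lehrer (1988) and Haller (1994) study mergers of pairs, and Knudsen and Østerdal (2012) give impossibility results for core solutions.

A second strand of literature justifies valuing risks at marginal prices. Aubin (1981) and Denault (2001) obtain these prices by allowing all fractional coalitions to object, in the tradition of Debreu and Scarf (1963). Kalkbrener (2005) assumes that the allocation is linear in the individual risks. In a model without preferences, Jiao et al. (2022) require that a merger leave the allocations of outsiders unchanged. Our first theorem assumes neither objections by coalitions nor any such equality. It uses one inequality for pairs.

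We make the following contributions.

1. We show that in pure risk pooling, a solution under which no pair gains by merging selects the competitive payoffs whenever these are unique. Symmetry, continuity, and efficiency are not assumed, and no large economy is needed. We also show that the uniqueness assumption cannot be dropped.
2. For projects worth at least the pooled endowments, we determine all efficient solutions that are immune to both merging and splitting. If shares must not depend on the project, as is the case in GKW, immunity to merging alone fixes the outcome wherever competitive payoffs are unique.
3. We ask whether a very profitable project lets simpler solutions deter mergers. For solutions based on stand-alone values we find the exact threshold. For solutions based on coalition values, such as the Shapley value or the nucleolus, we show that no fixed profitability suffices for all numbers of players.

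Section 2 sets up the model and the axioms, and Section 3 contains the results. Section 4 works through a joint investment in solar panels, and Section 5 concludes. The appendix contains the proofs.

## 2. The Bargaining Problem with Mergers

Section 2.1 recalls the model of GKW and defines mergers. Section 2.2 states the axioms.

### 2.1. Motivation & Setting

Random profits belong to $\mathcal L^p=\mathcal L^p(\Omega,\mathcal F,\mathbb P)$ with $1\le p<\infty$. A *coherent acceptability functional* $\mathcal A:\mathcal L^p\to\mathbb R$ is monotone, positively homogeneous, and super-additive, and satisfies $\mathcal A(X+b)=\mathcal A(X)+b$ for constants $b$. Such a functional is continuous, and

$$\mathcal A(X)=\min_{\zeta\in\mathcal Z}\mathbb E[\zeta X],\qquad \mathcal Z=\{\zeta\in\mathcal L^q:\ \mathbb E[\zeta Y]\ge\mathcal A(Y)\ \ \forall Y\in\mathcal L^p\},$$

where $1/p+1/q=1$ and $\mathcal Z$ is a convex, weak*-compact set of probability densities (Kaina and Rüschendorf 2009). The leading example is $\mathrm{AVaR}_\alpha(X)=\alpha^{-1}\int_0^\alpha F_X^{-1}(t)\,dt$.

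Two agents who merge can share any payoff by an internal contract. They therefore evaluate it by the sup-convolution

$$(\mathcal A\,\square\,\mathcal B)(X)=\sup_Y\{\mathcal A(Y)+\mathcal B(X-Y)\}.$$

Its dual set is the intersection of the two dual sets, and $\mathcal A\,\square\,\mathcal A=\mathcal A$. We fix a class $\mathfrak A$ of coherent acceptability functionals that is closed under $\square$. Examples are all functionals bounded above by the expectation, all real-valued distortion functionals, the AVaR family, or a single functional.

A *type* is a pair $\theta=(X,\mathcal A)\in\mathcal L^p\times\mathfrak A$ whose *stand-alone value* $v(\theta)=\mathcal A(X)$ is positive, as in GKW. Types are added and scaled by

$$(X,\mathcal A)+(Y,\mathcal B)=(X+Y,\ \mathcal A\,\square\,\mathcal B),\qquad t(X,\mathcal A)=(tX,\mathcal A),\quad t>0.$$

The function $v$ is super-additive and positively homogeneous.

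**Definition 1.** An *instance* consists of a finite, non-empty set of players $N\subset\mathbb N$, their types $\theta_i=(R_i,\mathcal A_i)$, and a project $M=(M_x)_{x\in\mathcal X}$, where $M_x\in\mathcal L^p$ is the profit under the management decision $x$.

For a group $S\subseteq N$, we write $\theta_S=\sum_{i\in S}\theta_i=(R_S,\mathcal A_S)$ and $v_S=v(\theta_S)$, with $v_\emptyset=0$. The dual set of $\mathcal A_S$ is $\mathcal Z_S$. The value of the project is $z=\sup_x\mathcal A_N(M_x)$.

**Assumption 1.** *All instances satisfy $v_N\le z<\infty$.*

The lower bound holds whenever merely pooling the endowments is a feasible decision. Without it, the players would gain by merging and abandoning the project. We speak of a *pooling instance* if $z=v_N$.

GKW (Proposition 2, Corollaries 1 and 2) identify the feasible, individually rational acceptability allocations with the polytope

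$$\mathcal U=\Big\{u\in\mathbb R^N:\ u_i\ge v_i\ \ \forall i\in N,\ \ \sum_{i\in N}u_i\le z\Big\}.$$

We take this polytope as our starting point.

**Definition 2.** A *bargaining solution* $F$ assigns a point of $\mathcal U$ to every instance.

The GKW solution is

$$u_i=\frac{v_i}{\sum_{j\in N}v_j}\,z. \tag{1}$$

A *merger* replaces a group $S$ by one player of type $\theta_S$, who takes the name of any member of $S$. Mergers leave $\theta_N$, $M$, and $z$ unchanged. Under (1), a group $S\ne N$ gains by merging exactly if $v_S>\sum_{i\in S}v_i$.

**Example 1.** There are two equally likely states, and three players use $\mathrm{AVaR}_{1/2}$, which here is the minimum. Let $R_1=(\eta^2,1)$, $R_2=(1,\eta^2)$, and $R_3=(\eta,\eta)$ with $0<\eta<1$. Under (1), players 1 and 2 together receive the fraction $2\eta/(1+2\eta)$ of $z$. After merging, they receive $(1+\eta^2)/(1+\eta+\eta^2)$. As $\eta\to0$, the first fraction tends to 0 and the second to 1.

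### 2.2. Axioms for Mergers and Splits

The first two axioms are due to GKW.

**Axiom 1 (PAR).** The payoffs sum to $z$.

**Axiom 2 (STR).** If player $i$ is replaced by $\ell$ players of type $\theta_i/\ell$, each of them receives $u_i/\ell$, and all other payoffs are unchanged.

For the next two axioms, let $u$ be the payoffs in an instance, and let $u'_S$ be the payoff of the merged player after a merger of $S$.

**Axiom 3 (MER).** Every merger satisfies $u'_S\le\sum_{i\in S}u_i$.

**Axiom 4 (SPL).** Every merger satisfies $u'_S\ge\sum_{i\in S}u_i$.

MER says that no group gains by merging, and SPL says that no player gains by splitting into arbitrary types. We speak of *pairwise* MER if the inequality is only required for $|S|=2$. The solution (1) satisfies SPL because $v$ is super-additive.

The last axiom isolates the property of (1) that makes all players agree on how to manage the project.

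**Axiom 5 (IND).** The shares $u_i/z$ do not depend on $M$.

## 3. Characterizing Merger-Proof Solutions

We treat pooling instances in Section 3.1 and general projects in Section 3.2. Section 3.3 studies solutions that use less information, and Section 3.4 discusses computation.

### 3.1. Pure Risk Pooling

The equilibrium state price densities of the market in which the players trade their endowments form the set

$$\partial\mathcal A_N(R_N)=\arg\min\{\mathbb E[\zeta R_N]:\zeta\in\mathcal Z_N\}.$$

**Definition 3.** A vector $c$ is a *competitive payoff* if there is a $\Lambda\in\partial\mathcal A_N(R_N)$ with $c_i=\mathbb E[\Lambda R_i]$ for all $i$. An instance is *regular* if it has only one competitive payoff.

Competitive payoffs exist and satisfy $c_i\ge v_i$ and $\sum_ic_i=v_N$. They are known in risk management as Euler allocations. If $\Omega$ is finite, the concave function $\mathcal A_N$ is differentiable almost everywhere, so the instance is regular for Lebesgue-almost every $R_N$.

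**Theorem 1.** *If a bargaining solution satisfies pairwise MER, it selects the competitive payoff in every regular pooling instance. For an instance with $n$ players, the axiom is only needed on instances with at most $\max(n,3)$ players.*

**Remark 1.** The idea that small participants cannot earn more than their marginal products is classical (Ostroy 1980). Our proof reaches small participants without increasing their number. A player is halved, one half merges with her opponent, and the step is repeated.

**Remark 2.** The proof uses only the addition and scaling of types, the homogeneity of $v$, and the differentiability of $\lambda\mapsto v(\sum_i\lambda_i\theta_i)$ at $(1,\dots,1)$. It shows that the payoff is the gradient. It therefore also applies to concave monetary utilities that are not homogeneous, with scaling defined by $t(X,\mathcal A)=(tX,\,t\mathcal A(\cdot/t))$.

Regularity is needed in Theorem 1.

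**Proposition 1.** *For two equally likely states and $\mathfrak A=\{\mathrm{AVaR}_{1/2}\}$, some solution satisfies PAR and MER and selects a non-competitive payoff in a pooling instance with three players.*

Immunity to mergers also has a cost.

**Corollary 1.** *If $\mathfrak A$ contains a nonlinear functional, no solution that satisfies pairwise MER is continuous in the endowments on two-player instances with $M=R_N$.*

### 3.2. Projects with a Surplus

If $z>v_N$, there is a surplus to distribute, and more solutions become possible. We first determine how much freedom is left when MER is added to PAR and STR. The first part of the following result is the replication argument of Debreu and Scarf (1963) and Aubin (1981), adapted to our setting.

**Proposition 2.**

1. *If $F$ satisfies STR and MER, then for every instance there is a $\zeta\in\mathcal Z_N$ with*
$$u_i\ge\mathbb E[\zeta R_i],\quad\forall i\in N. \tag{2}$$
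*In particular, $F$ selects a competitive payoff in every pooling instance.*
2. *In an instance with linearly independent endowments, every $u$ that sums to $z$ and satisfies (2) for some $\zeta\in\mathcal Z_N$ is selected by a solution that satisfies PAR, STR, and MER.*

If arbitrary splits are unprofitable as well, the surplus must be divided by the same prices.

**Theorem 2.** *A bargaining solution satisfies PAR, MER, and SPL if and only if*

$$u_i=\frac{\mathbb E[\zeta R_i]}{\mathbb E[\zeta R_N]}\,z,\quad\forall i\in N, \tag{3}$$

*where $\zeta\in\mathcal Z_N$ satisfies $\mathbb E[\zeta R_N]\le z$ and depends only on $(R_N,\mathcal A_N,M)$.*

Thus, the proportional form of (1) survives, but a common valuation replaces the personal ones. A player's risk aversion matters only through its effect on $\mathcal A_N$. As in Ju et al. (2007), the proof passes through an additivity equation. Here, individual rationality turns the additive function into a state price density.

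The axiom IND determines which density to use.

**Corollary 2.** *If $F$ satisfies pairwise MER and IND, then in every regular instance*

$$u_i=\frac{\mathbb E[\Lambda R_i]}{\mathcal A_N(R_N)}\,z,\qquad\Lambda\in\partial\mathcal A_N(R_N). \tag{4}$$

*If $F$ satisfies STR, MER, and IND, then in every instance (4) holds for some such $\Lambda$. Conversely, if $\Lambda$ is chosen as a function of $(R_N,\mathcal A_N)$, then (4) satisfies Axioms 1–5.*

If pooling brings no diversification gain, that is, if $v_N=\sum_iv_i$, then $\mathbb E[\Lambda R_i]=v_i$ and (4) coincides with (1). What has to be given up in general is the symmetry axiom of GKW, which requires equal payoffs when all stand-alone values are equal. Section 4 gives an example.

### 3.3. Solutions That Do Not Use Prices

Formula (4) uses the joint distribution of the endowments. One may hope that simpler solutions work for very profitable projects, because a group that merges then gives up valuable seats at the table.

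We call a solution *individual-based* if it depends only on $N$, $z$, and $(v_i)_{i\in N}$. This covers (1) and every solution that sees only $\mathcal U$ and the disagreement point. We call it *coalition-based* if it depends only on $N$, $z$, and $(v_S)_{S\subseteq N}$. For $\rho\ge1$, let $\mathcal D(n,\rho)$ be the set of instances with at most $n$ players and $z\ge\rho\,v_N$. This set is closed under mergers.

**Theorem 3.** *Let the probability space be atomless, and let $\mathfrak A$ contain $\mathrm{AVaR}_\alpha$ for all $\alpha\in(0,1]$. Let $n\ge3$ and $\ell=\lfloor\sqrt{(n-1)/2}\rfloor$. Among the solutions on $\mathcal D(n,\rho)$ that satisfy PAR, the following holds.*

1. *An individual-based solution that satisfies MER exists if and only if $\rho\ge n/2$.*
2. *A coalition-based solution that satisfies MER exists if $\rho\ge4n^{3/4}$, and none exists if $\rho<\ell/2$.*
3. *A coalition-based solution under which no merger more than doubles a group's payoff exists if $\rho\ge4\sqrt n$, and none exists if $\rho<\ell/6$.*

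In contrast, (4) satisfies MER for $\rho=1$ and every $n$.

**Remark 3.** The threshold for $\rho$ resembles the cost of stability of Bachrach et al. (2009), which is the subsidy needed to make a core non-empty. In our games the core is never empty, since it contains the competitive payoffs. The obstacle is a lack of information. Coalition values cannot distinguish the owner of a scarce risk from a merger of all owners of an abundant one.

### 3.4. Calculating the Allocation

Suppose that the players use distortion functionals $\mathcal A_i(X)=\int_0^1F_X^{-1}(t)\,dW_i(t)$ with concave $W_i$. Then $\mathcal A_N$ is the distortion functional of $W=\min_iW_i$ (Jouini et al. 2008). If there are $m$ equally likely scenarios on which $R_N$ takes distinct values, $\mathcal A_N$ is linear near $R_N$ and the instance is regular. The scenario with the $s$-th smallest value of $R_N$ has the state price $W(s/m)-W((s-1)/m)$. Computing (4) from $z$ thus requires one sort.

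Given an optimal decision $x$ and an optimal split $M_x=\sum_iX_i$, the contracts $L_i=X_i+u_i-\mathcal A_i(X_i)$ implement (4). In particular, the option contracts found by GKW can be kept.

## 4. An Application Example: Three Households and a Solar Roof

Three households consider a joint solar installation. The table shows their alternative investments and the profit of the optimally managed project in four equally likely scenarios. The figures are illustrative and in thousands of euros.

| | Functional | Payoffs | Stand-alone value | $\mathbb E[\Lambda R_i]$ |
|---|---|---|---|---|
| Household 1 | $\mathrm{AVaR}_{3/4}$ | (0, 3, 9, 15) | 4 | 5 |
| Household 2 | $\frac23\mathbb E+\frac13\mathrm{AVaR}_{1/4}$ | (12, 9, 3, 0) | 4 | 7.5 |
| Household 3 | $\mathrm{AVaR}_{1/2}$ | (3, 5, 7, 10) | 4 | 5.5 |
| Project | | (30, 33, 39, 51) | | |

The functional $\mathcal A_N$ puts the weights $(\frac13,\frac13,\frac16,\frac16)$ on the outcomes, ordered from worst to best. Since $R_N=(15,17,19,25)$, these weights are also the state prices. We obtain $v_N=18$ and $z=36$.

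The solution (1) gives 12 to each household. If households 1 and 2 form a company, its endowment $(12,12,12,15)$ has the value 12.5. The company then receives 27.27 instead of 24, and household 3 is left with 8.73.

The solution (4) gives $(10,15,11)$, and no merger changes a group's total. Household 2 receives the most because its endowment pays when the others are poor. The outcome is implemented by

$$L_1=\min(M,39)-24,\qquad L_2=(M-39)^+ +13,\qquad L_3=11.$$

The same call option implements (1), with side payments of $-22$, $10$, and $12$.

## 5. Conclusions

Diversification gives risk-averse agents a reason to cooperate, but also a reason to merge before they bargain. Removing the second incentive forces competitive payoffs in regular pooling instances. If shares must not depend on the project, the competitive payoffs become the bargaining powers in all regular instances.

We have not determined the exact order of the threshold in the second part of Theorem 3. The third part shows that a lower bound of higher order than $\sqrt n$ would have to distinguish exact from approximate immunity. We have also assumed that preferences and endowments are reported truthfully. The interaction between mergers and misreporting is a natural topic for further research.

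## Appendix A: Proofs

We use the following observation repeatedly. Fix $(R_N,\mathcal A_N,M)$ and a $\zeta\in\mathcal Z_N$ with $\mathbb E[\zeta R_N]\le z$. By Assumption 1, every $\zeta\in\partial\mathcal A_N(R_N)$ qualifies. In each instance with these aggregates, $\zeta$ belongs to every player's dual set. Hence (3) gives $u_i\ge\mathbb E[\zeta R_i]\ge v_i$.

The payoffs (3) sum to $z$ and are linear in $R_i$, so Axioms 1–4 hold on these instances. Since these axioms never compare instances with different aggregates, a solution may be defined separately for each aggregate.

### A.1. Proof of Theorem 1

For $\lambda\in(0,\infty)^N$, let

$$V(\lambda)=v\Big(\sum_i\lambda_i\theta_i\Big)=\min_{\zeta\in\mathcal Z_N}\sum_i\lambda_i\mathbb E[\zeta R_i].$$

This is the concave support function of the compact convex set

$$P=\{(\mathbb E[\zeta R_i])_{i\in N}:\zeta\in\mathcal Z_N\}. \tag{5}$$

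Its supergradients at $\mathbf 1$ are therefore the competitive payoffs. The instance is regular if and only if $V$ is differentiable at $\mathbf 1$, and then $c=\nabla V(\mathbf 1)$. A merger of $S$ restricts $V$ to vectors that are constant on $S$. It preserves regularity, and the competitive payoff of the merged player is $\sum_{i\in S}c_i$.

All instances below have the same $\theta_N$ and $M$, with $z=v_N$. A single player receives $z$ by Definition 2. By pairwise MER, the payoffs in every two-player instance then sum to $z$.

*Two players.* Let $i$ and $j$ have the types $\tau$ and $\tau'$, and let $k$ be a third name. For $t\in(0,1]$ and $a\in\{i,k\}$, consider the instance in which $a$ has type $t\tau$ and $j$ has type $\tau'+(1-t)\tau$, read as $\tau'$ if $t=1$. Let $f(t)$ be the larger of the payoffs of $a$ in these two instances. Since $j$ receives at least her stand-alone value,

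$$f(t)\le V(1,1)-V(1-t,1),\qquad 0<t<1. \tag{6}$$

Now let $y$ be the payoffs when both $i$ and $k$ have type $t\tau/2$ and $j$ has type $\tau'+(1-t)\tau$. Merging $k$ into $j$ gives $y_k+y_j\ge z-f(t/2)$. Since $y_i+y_j+y_k\le z$, it follows that $y_i\le f(t/2)$. In the same way, $y_k\le f(t/2)$. Merging $i$ and $k$ under either name gives

$$f(t)\le y_i+y_k\le2f(t/2).$$

Hence $u_i\le f(1)\le2^mf(2^{-m})$ for all $m$. Using (6) and letting $m\to\infty$ yields $u_i\le c_i$. Exchanging the roles of the players yields $u_j\le c_j$. Both vectors sum to $z$, so $u=c$.

*More players.* Let $n\ge3$, assume the claim for $n-1$ players, and put $d=u-c$. Pairwise MER gives $d_i+d_j\ge0$ for all $i\ne j$. These expressions add up to $(n-1)\sum_id_i\le0$, so all of them vanish. For distinct $i,j,k$, we obtain $2d_i=(d_i+d_j)+(d_i+d_k)-(d_j+d_k)=0$. □

### A.2. Proof of Proposition 1

We define the solution for $R_N=M=(9,9)$ and use (4) for all other aggregates. Let $\delta_i=R_i(\omega_1)-R_i(\omega_2)$, so that $\sum_i\delta_i=0$. Call $i$ *long* if $\delta_i>0$ and *short* if $\delta_i<0$. Let $y$ be the sum of the positive numbers $R_i(\omega_2)$ over the short players. Put $u_i=R_i(\omega_2)+g_i$, where

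$$g_i=0\ \text{ if }y<7,\qquad g_i=\delta_i/2\ \text{ if }y=7,\qquad g_i=\delta_i\ \text{ if }y>7.$$

There is one exception. If $y=7$ and exactly one player is short, the long players receive $g_i=\min(\delta_i,t)$, with $t$ chosen so that their total is unchanged.

Write $\delta_S$ and $g_S$ for sums over $S$. We have $g_N=0$ and

$$\min(0,\delta_S)\le g_S\le\max(0,\delta_S),\quad\forall S\subseteq N. \tag{7}$$

This is clear outside the exception. In the exception, $0\le g_S\le\delta_S$ if $S$ omits the short player, and the other case follows by taking complements. Thus $u\in\mathcal U$ and PAR holds.

Consider a merger of $S$ that changes $y$ to $y'$. If $\delta_S=0$, MER follows from (7).

If $\delta_S>0$, then $y'\le y$. If $y'<7$, the merged player is at the lower bound in (7). If $y>7$, the group was at the upper bound. Otherwise $y=y'=7$, so $S$ contains no short player, and the exception applies to both instances or to neither. If it applies to neither, the group's payoff is unchanged. If it applies to both, a gain means $\min(\delta_S,t')>\sum_{i\in S}\min(\delta_i,t)$, where $t'$ is the new level. This forces $t'>t$. The other long players then receive no less than before, which contradicts the fixed total.

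If $\delta_S<0$, then $y'\ge y$. If $y'>7$, the merged player is at the lower bound. If $y<7$, the group was at the upper bound. Otherwise $y=y'=7$, so all members of $S$ are short, and $g_S=\delta_S/2$ before and after the merger. This proves MER.

For the endowments $(3,1)$, $(5,1)$, and $(1,7)$, the solution selects $(2.5,2.5,4)$. The first payoff requires the price $3/4$ for state $\omega_1$, and the second requires $3/8$. □

### A.3. Proof of Corollary 1

If $\mathcal A$ is nonlinear, there is an $X$ with $\mathcal A(X)<-\mathcal A(-X)$. Let both players use $\mathcal A$. Put $R_1=b+X$ and $R_2=b-X+\delta X$, where $|\delta|\le1$ and $b$ is a large constant. Then $R_N=2b+\delta X$.

For $\delta>0$, every $\Lambda\in\partial\mathcal A(R_N)$ minimizes $\mathbb E[\zeta X]$ over $\mathcal Z$. For $\delta<0$, every such $\Lambda$ maximizes it. In both cases the instance is regular. Theorem 1 gives $u_1=b+\mathcal A(X)$ for $\delta>0$ and $u_1=b-\mathcal A(-X)$ for $\delta<0$. □

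### A.4. Proof of Proposition 2

For the first part, split every player into $\ell$ equal parts. Then merge a group that contains $k_i\in\{1,\dots,\ell\}$ parts of each player $i$. STR, MER, and individual rationality of the merged player give

$$\sum_i\lambda_iu_i\ge\mathcal A_N\Big(\sum_i\lambda_iR_i\Big)=\min_{w\in P}\lambda\cdot w$$

for $\lambda_i=k_i/\ell$, with $P$ from (5). By homogeneity and continuity, this holds for all $\lambda\ge0$. Hence $u$ cannot be separated from the closed convex set $P+\mathbb R^N_+$, which proves (2).

In a pooling instance, $v_N\ge\sum_iu_i\ge\mathbb E[\zeta R_N]\ge v_N$. So (2) holds with equality and $\zeta\in\partial\mathcal A_N(R_N)$.

For the second part, choose a linear functional $h$ on $\mathcal L^p$ with $h(R_i)=u_i-\mathbb E[\zeta R_i]$ for all $i$, and put $\sigma=h(R_N)\ge0$. For any instance with the same aggregates and with endowments $R'_j$, define

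$$F_j=\mathbb E[\zeta R'_j]+\sigma\,\frac{|h(R'_j)|}{\sum_k|h(R'_k)|}.$$

The second term is omitted if $\sigma=0$, and otherwise its denominator is at least $\sigma$. This rule is individually rational, satisfies PAR and STR, and selects $u$ in the given instance. It satisfies MER because $|h|$ is sub-additive. For all other aggregates, use (4). □

### A.5. Proof of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Sufficiency was shown at the beginning of the appendix. For necessity, fix $M$ and the total type $\theta=(R,\mathcal A)$. By MER and SPL, a merger preserves the total payoff of the group.

*Step 1: Reduction to two players.* For $\tau+\tau'=\theta$, let $\varphi_{ab}(\tau,\tau')$ be the payoff of player $a$ of type $\tau$ against player $b$ of type $\tau'$. In any instance with at least two players, merging everyone except $i$ and using PAR gives

$$u_i=\varphi_{ij}(\theta_i,\theta_{N\setminus\{i\}}),\quad\forall j\in N\setminus\{i\}. \tag{8}$$

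Applied to the types $(\tau,\tau'/2,\tau'/2)$, this shows that $\varphi_{ab}$ does not depend on $b$. Since $\varphi_{ab}(\tau,\tau')=z-\varphi_{ba}(\tau',\tau)$, it does not depend on $a$ either, and we drop the names. For three types that sum to $\theta$, (8) and PAR yield

$$\varphi(\tau_1,\tau_2+\tau_3)+\varphi(\tau_2,\tau_1+\tau_3)=\varphi(\tau_1+\tau_2,\tau_3). \tag{9}$$

*Step 2: Players who use $\mathcal A$.* The set $K=\{X:\mathcal A(X)>0\}$ is an open convex cone that contains $R$ and $1$. If $X$ and $R-X$ lie in $K$, put

$$\psi(X)=\varphi\big((X,\mathcal A),(R-X,\mathcal A)\big)\ge\mathcal A(X).$$

By (9), $\psi(X+Y)=\psi(X)+\psi(Y)$ whenever $X$, $Y$, and $R-X-Y$ lie in $K$.

For $X\in K$, define $\pi(X)=k\psi(X/k)$, where $k$ is any positive integer with $R-X/k\in K$. All large $k$ qualify. The choice does not matter, because additivity gives $\psi(X/k)=m\psi(X/(km))$. The function $\pi$ extends $\psi$, is additive on $K$, and satisfies $\pi\ge\mathcal A>0$ there. It extends additively to $K-K=\mathcal L^p$.

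If $Y$ has small norm, then $1\pm Y\in K$ and so $|\pi(Y)|\le\pi(1)$. An additive function that is bounded near zero is linear and continuous. Hence $\pi(X)=\pi(1)\,\mathbb E[\zeta X]$ for some $\zeta\in\mathcal L^q$ with $\mathbb E[\zeta]=1$.

For every $X$ and $\varepsilon>0$, we have $X-\mathcal A(X)+\varepsilon\in K$. Therefore $\mathbb E[\zeta X]\ge\mathcal A(X)$, that is, $\zeta\in\mathcal Z_N$. Moreover, $\pi(R)=2\psi(R/2)=z$ and $\pi(1)\ge1$. Thus $\mathbb E[\zeta R]\le z$ and $\pi(X)=z\,\mathbb E[\zeta X]/\mathbb E[\zeta R]$.

*Step 3: Arbitrary preferences.* Let $\tau=(X,\mathcal B)$ and $\tau+\tau'=\theta$. Applying (9) to $(\tau/2,\tau/2,\tau')$ gives

$$\varphi(\tau,\tau')=2\varphi(\tau/2,\ \tau/2+\tau').$$

Next, apply (9) to $(\tau/2,\ \theta/4,\ \tau/4+3\tau'/4)$. Every type that contains positive multiples of both $\tau$ and $\tau'$ has the functional $\mathcal A$. Step 2 therefore applies to the second and third terms of (9), and

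$$\varphi(\tau/2,\ \tau/2+\tau')=\pi(X/2+R/4)-\pi(R/4)=\pi(X)/2.$$

Hence $\varphi(\tau,\tau')=\pi(X)$, and (8) gives (3). For a single player, (3) is PAR. □

*Proof of Corollary 2.* By IND, the shares equal those in the pooling instance with the same types and $M=R_N$. The first two claims follow from Theorem 1 and Proposition 2. Conversely, (4) is a case of (3) and so satisfies Axioms 1–4. Its shares do not involve $M$. □

### A.6. Proof of Theorem 3

In the lower bounds, the project pays the constant $z=\rho v_N$. In the constructions, we divide all values by $v_N$, which mergers do not change, and thus assume $v_N=1$. We write $m=|N|\le n$. By PAR, only mergers with $2\le|S|\le m-1$ need to be checked. Note that $S\mapsto v_S$ is super-additive and increasing.

*Part 1, necessity.* Let $n$ players use $\mathrm{AVaR}_{1/2}$, and let $\mathbb P(E)=1/2$. Two players hold $\eta+\mathbf 1_E$ and $\eta+\mathbf 1_{E^c}$, and the others hold the constant $\eta>0$. Whichever pair is chosen, all stand-alone values are $\eta$ and $z=\rho(1+n\eta)$. The payoffs therefore do not depend on the pair.

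Choose the two players with the smallest payoffs. They receive at most $2z/n$ together, and more than 1 after merging. Letting $\eta\to0$ gives $\rho\ge n/2$.

*Part 1, sufficiency.* Put $u_i=\max(v_i,t)$, where $t\ge0$ is such that the payoffs sum to $z$. We claim that $\sum_{i\in S}u_i\ge v_S$ for $|S|\ge2$. If $t\ge1/2$, this follows from $v_S\le1$. If $t<1/2$, then $u_j\le v_j+1/2$ for all $j$, so

$$\sum_{i\in S}u_i\ge\frac m2-\frac{m-2}2-\sum_{j\notin S}v_j=1-\sum_{j\notin S}v_j\ge v_S.$$

After a merger, the group receives $\max(v_S,t')$ for a new level $t'$. A gain would thus require $t'>\sum_{i\in S}u_i\ge t$. No outsider would then lose, which contradicts PAR.

*Parts 2 and 3, non-existence.* Let $\kappa\in\{1,2\}$, and suppose that a coalition-based solution satisfies $u'_S\le\kappa\sum_{i\in S}u_i$ for all mergers. Average it over a uniformly random injective renaming $N\to\{1,\dots,n\}$. Restricting a uniform injection to a subset gives a uniform injection, so all assumed properties are preserved. We may therefore assume that players who are interchangeable in $(v_S)_S$ receive equal payoffs.

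We may also assume $\ell\ge2$. Partition $\Omega$ into equally likely events $E_0,\dots,E_{2\ell}$. All players use $\mathrm{AVaR}_{1/(2\ell+1)}$, which is the minimum for payoffs that are constant on these events. One player, called $o$, holds $\ell\eta+\mathbf 1_{E_0}$. For $r=1,\dots,2\ell$, there is a group $G_r$ of $\ell$ players who each hold $\eta+\mathbf 1_{E_r}$. There are $2\ell^2+1\le n$ players. A coalition is worth the sum of its members' constants, plus 1 if it contains $o$ and meets every $G_r$. In particular, $z\to\rho$ as $\eta\to0$.

Some group, say $G_1$, receives at most $z/(2\ell)$. Let it merge. The merged player receives $b\le\kappa z/(2\ell)$. She is now interchangeable with $o$, who therefore receives $b$ as well.

In this new instance, take these two players together with the lowest-paid member of each remaining group. This coalition receives at most $2b+z/\ell\le(\kappa+1)z/\ell$. It would receive at least 1 by merging. Hence $\kappa(\kappa+1)z\ge\ell$. Letting $\eta\to0$ gives $\rho\ge\ell/2$ for $\kappa=1$ and $\rho\ge\ell/6$ for $\kappa=2$.

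*Parts 2 and 3, existence.* For a random coalition $T\subseteq N$, let $x_i$ be the probability that $i\in T$. Using only the coalition values, choose a law of $T$ that maximizes $\mathbb E[v_T]-\frac12\sum_ix_i^2$. The first-order condition states that every random coalition $T'$, with inclusion probabilities $x'$, satisfies

$$\mathbb E[v_{T'}]-x\cdot x'\le\mathbb E[v_T]-x\cdot x. \tag{10}$$

Taking $T'=\emptyset$ gives $\sum_ix_i^2\le1$. Taking $T'=T\cup\{i\}$ and using super-additivity gives $(1-x_i)(v_i-x_i)\le0$. Since $v_i\le1$, it follows that $v_i\le x_i\le\sqrt{x_i}$.

Now merge $S$. Let $\hat T$ be the random coalition chosen for the merged instance, viewed as a subset of $N$. It contains $S$ with some probability $b$ and an outsider $j$ with some probability $y_j$. Put $a=\sum_{i\in S}x_i$. Applying (10) to $T'=\hat T$ gives

$$\mathbb E[v_{\hat T}]-\sum_{j\notin S}x_jy_j-ab\le\mathbb E[v_T]-\sum_{j\notin S}x_j^2-\sum_{i\in S}x_i^2.$$

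Conversely, enlarge $T$ to $T\cup S$ whenever it meets $S$. The result is a random coalition of the merged instance. It is worth at least $v_T$ and contains $S$ with probability at most $a$. Condition (10) for the merged instance therefore gives

$$\mathbb E[v_T]-\sum_{j\notin S}x_jy_j-ab\le\mathbb E[v_{\hat T}]-\sum_{j\notin S}y_j^2-b^2.$$

Adding the two inequalities and dropping $\sum_{j\notin S}(x_j-y_j)^2\ge0$, we obtain

$$(b-a)^2\le a^2-\sum_{i\in S}x_i^2=\sum_{i,k\in S,\ i\ne k}x_ix_k.$$

It follows that

$$b\le2a\qquad\text{and}\qquad b\le a+\sum_{i,k\in S,\ i\ne k}\sqrt{x_ix_k}=\Big(\sum_{i\in S}\sqrt{x_i}\Big)^2. \tag{11}$$

Put $w_i=\sqrt{x_i}$ for part 2 and $w_i=x_i$ for part 3. Hölder's inequality and $\sum_ix_i^2\le1$ bound $\sum_iw_i$ by $n^{3/4}$ and $\sqrt n$, respectively. In both cases $\sum_iw_i\le z/4$. Define

$$u_i=w_i+\frac1m\Big(z-\sum_jw_j\Big).$$

This solution is coalition-based, individually rational, and satisfies PAR. By (11), a merger does not increase a group's total from the first term in part 2, and at most doubles it in part 3.

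From the second term, a group of size $s$ receives at least $3sz/(4m)$ before merging and at most $z/(m-s+1)$ afterwards. For $2\le s\le m-1$, we have $s(m-s+1)\ge2(m-1)\ge4m/3$. The group's total from the second term therefore does not increase, which completes the proof. □
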